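# Sharp limits to the receding horizon synthesis for systems with persistent memory in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimal tracking control of a linear Volterra integrodifferential equation has a known synthesis when the final time is fixed and the reference signal is given up to that time. We ask whether this synthesis can be used on the whole half line, by applying it at every instant on a window of length $\ell$. We find two sharp thresholds among the nonincreasing bounds on the memory kernel.

For stabilizable and detectable systems, long windows give a stable closed loop if the kernel is integrable. Under any nonintegrable bound, a Baire generic kernel gives an unstable closed loop for every $\ell$.

For stable systems whose kernel has a bounded Laplace transform, continuous up to the imaginary axis, long windows preserve stability if the kernel is $O(1/t)$. Under any bound $\omega$ with $t\omega(t)\to\infty$ we construct a scalar, strictly passive system of this class which is destabilized by *every sufficiently long* window. Neither a quadratic penalty on the final value of the solution nor the constraint that this value be zero removes the instability.

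**key words:** Systems with persistent memory, tracking problem, receding horizon control, nonlinear Fourier transform

## 1. Introduction

We consider the system
$$
w'(t)=Aw(t)+\int_0^tN(t-s)w(s)\,ds+Bu(t),\qquad w(0)=\xi\in\mathbb R^d, \tag{1}
$$
with the costs
$$
\int_\tau^T\big[\,\|Cw(t)-y(t)\|^2+\|u(t)\|^2\,\big]dt .
$$
The matrices are real and no commutativity is assumed. The kernel $N$ is continuous and bounded on $[0,\infty)$, and the reference signal $y$ is continuous. Pandolfi [18] proved that the optimal control is
$$
u(\tau)=-B^*\Big[P_0(\tau)w(\tau)+\int_0^\tau P_1(s,\tau)w(s)\,ds+d_1(\tau)\Big], \tag{2}
$$
where the coefficients are obtained by solving a Riccati system and a linear system backward from $T$.

This result needs a finite $T$ and the knowledge of $y$ up to $T$. The standard way to remove both restrictions is to fix a *horizon* $\ell>0$ and to use (2), at each time $\tau$, with $T=\tau+\ell$. This is the *receding horizon control*. When $N=0$ it stabilizes every stabilizable and detectable system, provided that $\ell$ is large. Our goal is to find how much memory this extension of (2) tolerates.

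Let $\Pi=\{\operatorname{Re}\lambda>0\}$ and let a hat denote the Laplace transform. The characteristic matrix of (1) is
$$
\Delta(\lambda)=\lambda I-A-\hat N(\lambda),\qquad\lambda\in\Pi .
$$
We shall see that the closed loop is again a Volterra equation, with a characteristic matrix $\Delta_\ell$. We use the following terms.

- The horizon $\ell$ is *stable* if $\Delta_\ell^{-1}$ exists and is bounded on $\Pi$.
- The horizon $\ell$ is *unstable* if $\det\Delta_\ell(\lambda_0)=0$ for some $\lambda_0\in\Pi$. Then, already for $y=0$, there is a closed loop solution which is not $O(e^{\sigma t})$ for any $\sigma<\operatorname{Re}\lambda_0$.
- An *envelope* is a positive, continuous, nonincreasing function $\omega$ on $[0,\infty)$.

The results are two.

1. For stabilizable and detectable systems, the bound $\|N\|\le\omega$ guarantees that all long horizons are stable if and only if $\int_0^\infty\omega<\infty$. When the integral diverges, generically *every* horizon is unstable (Theorem 3).
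2. For stable systems with $\hat N$ bounded and continuous on $\overline\Pi$, the bound $\|N\|\le\omega$ guarantees that all long horizons are stable if and only if $\omega(t)=O(1/t)$ (Theorem 5).

The main part of the paper is the example behind the second result. It is the scalar system
$$
w'=-w+N*w+u,\qquad C=1, \tag{3}
$$
with $\sup_\Pi|\hat N|$ as small as we wish. It is stable with no control at all. Its feedback gains converge as $\ell\to\infty$, and the limit feedback is stabilizing. Nevertheless, if $t\omega(t)\to\infty$, the kernel can be so chosen that all the large horizons are unstable.

### 1.1 Organization of the paper and comments on the literature

In Sect. 2 we compute the closed loop. Sect. 3 treats general systems. Sect. 4 states the result on stable systems and proves its positive part. The example is constructed in Sect. 5.

The Riccati system for (1) was derived in [17, 18] and, for a class of distributed systems, in [1]. These papers work on a fixed interval.

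For systems without memory, stability of long horizons is proved under various assumptions in [3, 9, 11], also in infinite dimension. Terminal constraints or suitable terminal penalties give stability without a long horizon [10, 13]. In the negative direction, a short horizon can destabilize a stable system [20], and there are nonlinear systems which a quadratic cost does not stabilize for any horizon [15]. The system (3) is linear, scalar, stable and directly actuated. We know of no earlier result on the two thresholds above.

Several tools are borrowed.

- Identity (10) below is a finite horizon form of Kalman's return difference equality [12].
- The positive part of Theorem 3 applies the finite section method of Baxter [4] and of Gohberg and Feldman [6].
- Theorem 5 parallels two facts on Fourier series [21]. A continuous function with coefficients $O(1/n)$ has uniformly convergent partial sums (Hardy), while modulated odd blocks produce continuous functions with divergent partial sums (Fejér). We use Fejér's idea.
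- Since the gains depend nonlinearly on $N$, our blocks are built with the $SU(2)$ nonlinear Fourier transform; see [2, 19] for this transform and its $SU(1,1)$ relative. A Baxter theorem for the first is in [14], and divergence examples for the second are in [5]. We use only elementary properties of the transform.

## 2. Representation of the receding horizon control

The problem on one window has the form
$$
x'=Ax+N*x+Bu+f,\quad x(0)=\xi,\qquad\text{minimize }\int_0^\ell\big[\|Cx-y\|^2+\|u\|^2\big]dt,
$$
where $f$ accounts for the past. By the variational argument in [18, Sect. 2], the optimal control is $u=-B^*p$, where
$$
\begin{aligned}
x'&=Ax+N*x-BB^*p+f, & x(0)&=\xi,\\
-p'&=A^*p+\int_t^\ell N^*(s-t)p(s)\,ds+C^*(Cx-y), & p(\ell)&=0 .
\end{aligned}\tag{4}
$$
We denote by $(W,G)=(W_\ell,G_\ell)$ the $d\times d$ matrix solution of (4) with $\xi=I$, $f=0$, $y=0$. We extend it by zero outside $[0,\ell]$.

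We repeatedly use Green's formula. If $x'=Ax+N*x+f_1$ and $-p'=A^*p+\int_t^\ell N^*(s-t)p(s)ds+f_2$, then
$$
p^*(\ell)x(\ell)-p^*(0)x(0)=\int_0^\ell(p^*f_1-f_2^*x)\,dt, \tag{5}
$$
because the two memory terms cancel by Fubini's theorem.

We apply (5) to the pair $(x,G)$ and to the pair $(W,p)$, transpose the second equality and subtract. We get
$$
p(0)=G^*(0)\xi+\int_0^\ell G^*f\,dr-\int_0^\ell W^*C^*y\,dr . \tag{6}
$$
In particular $P_\ell:=G(0)$ is symmetric.

For the window which starts at time $t$ we have $f(r)=\int_0^tN(t+r-s)w(s)ds$. So the receding horizon control is
$$
u(t)=-B^*\Big[P_\ell w(t)+(K_\ell*w)(t)-\int_0^\ell W^*(r)C^*y(t+r)\,dr\Big],\qquad
K_\ell(s)=\int_0^\ell G^*(r)N(r+s)\,dr . \tag{7}
$$
By uniqueness of the optimal control, this is (2) with $\tau=t$ and $T=t+\ell$. Hence
$$
\Delta_\ell=\Delta+BB^*(P_\ell+\hat K_\ell). \tag{8}
$$

For an entire matrix function $f$ we put $f^\#(\lambda)=f(-\bar\lambda)^*$. We introduce the entire functions
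$$
\alpha=I-B^*\hat GB,\qquad\beta=C\hat WB .
$$

**Lemma 1.** *The following equalities hold, the first on $\Pi$ and the second on $\mathbb C$:*
$$
P_\ell+\hat K_\ell=\hat W^\#C^*C-\hat G^\#\Delta, \tag{9}
$$
$$
\alpha^\#\alpha+\beta^\#\beta=I . \tag{10}
$$

*Proof.* The function $x(r)=e^{\lambda r}I$ solves $x'=Ax+N*x+f_1$ with
$$
f_1(r)=e^{\lambda r}\Delta(\lambda)+\int_0^\infty e^{-\lambda s}N(r+s)\,ds .
$$
Formula (5) with $p=G$ gives (9).

Now we use (5) on $[0,\ell-s]$, with $x=W$ and $p=G(\cdot+s)$. After transposition we find, for $s\ge0$,
$$
G(s)=\int_{\mathbb R}\big[G^*(r)BB^*G(r+s)+W^*(r)C^*CW(r+s)\big]dr . \tag{11}
$$
Changing the sign of $s$ transposes the right side. Its two-sided Laplace transform is therefore
$$
\hat G+\hat G^\#=\hat G^\#BB^*\hat G+\hat W^\#C^*C\hat W .
$$
We multiply by $B^*$ on the left and by $B$ on the right, and we get (10). ∎

The pair $X_\ell=(W_\ell,G_\ell)$, written as a column, solves a Fredholm equation. Let $e(t)=e^{-t}$ and $k_1=(A+I)e+e*N$ for $t\ge0$, both zero for $t<0$. Then (4), with $\xi=I$, $f=0$, $y=0$, is equivalent to
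$$
X(t)-\int_0^\ell k(t-s)X(s)\,ds=\begin{bmatrix}e(t)I\\0\end{bmatrix},\qquad
k(t)=\begin{bmatrix}k_1(t)&-e(t)BB^*\\ e(-t)C^*C&k_1^*(-t)\end{bmatrix}. \tag{12}
$$

**Lemma 2.** *Let $\ell\in[0,n]$. The functions $\hat W_\ell$ and $\hat G_\ell$ depend only on $\ell$ and on $N|_{[0,n]}\in C([0,n])$. The dependence is continuous, locally uniformly in $\lambda$. If $N$ is a polynomial on $[0,n]$, then $\ell\mapsto\hat G_\ell(0)$ extends analytically to a neighborhood of $[0,n]$.*

*Proof.* A solution $(x,p)$ of the homogeneous equation satisfies $\int_0^\ell(\|Cx\|^2+\|B^*p\|^2)dt=0$, by (5). So $x$ and $p$ solve homogeneous Volterra equations, and they vanish.

The substitution $t=\ell t'$ turns (12) into a uniquely solvable equation of the second kind in $C([0,1])$. Its operator and its right side are norm continuous in $(\ell,N)$. If $N$ is a polynomial, each block of the operator is a forward or backward Volterra operator with an entire kernel, so that the operator is an entire function of $\ell$. Inversion preserves continuity and analyticity. ∎

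## 3. General systems: the threshold is integrability

Given an envelope $\omega$, let $\mathcal X_\omega$ be the Banach space of the continuous real $d\times d$ kernels such that $N(t)/\omega(t)\to0$ as $t\to\infty$. The norm is $\sup_t\|N(t)\|/\omega(t)$. The kernels with compact support are dense in it.

**Theorem 3.** *Let $A$, $B$, $C$ be given.*

1. *Let $N\in L^1(0,\infty)$ and let the system be stabilizable and detectable, that is,*
$$
\operatorname{rank}\begin{bmatrix}\Delta(\lambda)&B\end{bmatrix}=\operatorname{rank}\begin{bmatrix}\Delta(\lambda)\\C\end{bmatrix}=d\qquad\text{for every }\lambda\in\overline\Pi . \tag{13}
$$
*Then every sufficiently large horizon is stable.*
2. *Let $\omega$ be an envelope with $\int_0^\infty\omega=\infty$. For every $N$ in a dense $G_\delta$ subset of $\mathcal X_\omega$, every horizon is unstable.*

*Proof.* *We prove statement 1.*

**Step 1: the equations on the half lines.** We show that $X\mapsto X-k*X$ is invertible on $L^1(0,\infty)$ and on $L^1(-\infty,0)$. For imaginary $\lambda$ its symbol is
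$$
\begin{bmatrix}(1+\lambda)^{-1}I&0\\0&(1-\lambda)^{-1}I\end{bmatrix}
\begin{bmatrix}\Delta&BB^*\\-C^*C&\Delta^*\end{bmatrix}.
$$
A null vector $(x,p)$ satisfies $\|Cx\|^2+\|B^*p\|^2=0$, and so it is zero by (13). The determinant is real, since exchanging the block rows of the second factor gives a Hermitian matrix.

A theorem of Gohberg and Krein [7] states that a Wiener–Hopf operator with integrable matrix kernel and nonsingular symbol is Fredholm on $L^1$ of a half line, and that its index is, up to the sign, the winding number of the determinant. Here this number is zero. So it is sufficient to prove injectivity.

We note first that if $x\in L^1(-\infty,0)$ satisfies $x=k_1*x$ and $Cx=0$ on $(-\infty,0)$, then $x=0$. In fact, the convolution algebra $\mathbb C\delta\oplus L^1(0,\infty)$ acts on $L^1(-\infty,0)$, and its maximal ideal space is $\overline\Pi\cup\{\infty\}$. We have $I-\hat k_1=\Delta/(1+\lambda)$. So, by (13), the $d\times d$ minors of $\begin{bmatrix}I-\hat k_1\\C\end{bmatrix}$ have no common zero in this space, and they generate the unit ideal. Cramer's rule shows that each minor annihilates $x$. Hence $x=0$. The same holds with $k_1^*$ and $B^*$ in place of $k_1$ and $C$.

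Now let $(x,p)$ be in the kernel of one of the two operators. Both functions belong to $W^{1,1}$. We have $x(0)=0$ on the positive half line and $p(0)=0$ on the negative one. Green's formula on the half line gives $Cx=0$ and $B^*p=0$.

On $(0,\infty)$, uniqueness for Volterra equations gives $x=0$, and the previous observation applied to $p(-t)$ gives $p=0$. On $(-\infty,0)$ the roles of $x$ and $p$ are exchanged.

**Step 2: convergence of the gains.** Let $\chi$ be equal to $1$ for $t\le0$, to $1-t/\ell$ on $[0,\ell]$ and to $0$ for $t\ge\ell$. The commutator of $\chi$ with the convolution by $k$ has norm in $L^1(\mathbb R)$ at most
$$
\varepsilon_\ell=\int_{\mathbb R}\|k(t)\|\min\{1,|t|/\ell\}\,dt,\qquad\varepsilon_\ell\to0 .
$$
Let $X$ be supported in $[0,\ell]$. We apply Step 1 to $\chi X$ on $(0,\infty)$ and to $(1-\chi)X$ on $(-\infty,\ell)$. We get
$$
\|X\|_1\le c\|X-k*X\|_{L^1(0,\ell)}+c\,\varepsilon_\ell\|X\|_1 .
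$$
The last term is absorbed when $\ell$ is large.

Let $X_\infty=(W_\infty,G_\infty)\in L^1$ solve (12) with $\ell=\infty$. The inequality, applied to $X_\ell-X_\infty\mathbf 1_{(0,\ell)}$, shows that $X_\ell\to X_\infty$ in $L^1$. Hence $K_\ell\to K_\infty$ in $L^1$. Since $k$ is bounded, (12) at $t=0$ gives also $P_\ell\to P_\infty$. So $\Delta_\ell-\Delta_\infty\to0$ uniformly on $\Pi$.

Finally we use (6), with $\ell=\infty$, for the pair $X_\infty(t+\cdot)$. It gives $G_\infty=P_\infty W_\infty+K_\infty*W_\infty$. We insert this equality in the equation of $W_\infty$ and we find $\Delta_\infty\hat W_\infty=I$. So $\Delta_\infty^{-1}$ is bounded on $\Pi$, and the same holds for $\Delta_\ell^{-1}$ when $\ell$ is large.

*We prove statement 2.* By (8) and (9),
$$
\Delta_\ell=E_\ell\Delta+D_\ell,\qquad E_\ell=I-BB^*\hat G^\#,\qquad D_\ell=BB^*\hat W^\#C^*C, \tag{14}
$$
where $E_\ell$ and $D_\ell$ are entire. For $\ell=0$ we have $E_0=I$, $D_0=0$. Moreover (8) shows that $\det\Delta_\ell(\sigma)\sim\sigma^d$ as $\sigma\to+\infty$.

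Let $U_n$ be the set of the kernels for which every $\ell\in[0,n]$ is unstable. Lemma 2 and Hurwitz's theorem show that the unstable pairs $(\ell,N)$ form an open set. Since $[0,n]$ is compact, $U_n$ is open. By Baire's theorem, it remains to prove that $U_n$ is dense.

We need an interpolation property:

> Let $\theta\ge0$, $R>0$ and $\varepsilon>0$. For every sufficiently small $\sigma>0$ and every matrix $Y$ with $\|Y\|\le R$ (real if $\theta=0$), there is $M\in\mathcal X_\omega$, of norm at most $\varepsilon$ and with compact support in $(n,\infty)$, such that $\hat M(\sigma+i\theta)=Y$.

It is sufficient to consider one entry. The case $\theta=0$ follows from $\int_n^\infty\omega e^{-\sigma t}dt\to\infty$. Let $\theta>0$. The values $\hat M(\sigma+i\theta)$, for real $M\in C_c(n,\infty)$ with $|M|\le\omega$, form a convex subset of $\mathbb C$. Since $\omega e^{-\sigma t}$ is nonincreasing, the support function of this set in the direction $\vartheta$ satisfies
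$$
\int_n^\infty\omega(t)e^{-\sigma t}|\cos(\theta t+\vartheta)|\,dt\ \ge\ \frac2\pi\int_{n+\pi/\theta}^\infty\omega(t)e^{-\sigma t}dt .
$$
The right side diverges as $\sigma\to0$. So the set contains any given disc when $\sigma$ is small, and the property follows.

The kernels which are polynomials on $[0,n]$ are dense in $\mathcal X_\omega$. We fix one of them, $N_0$, and we consider the closed affine space
$$
\mathcal Y=\{N\in\mathcal X_\omega:\ N=N_0\text{ on }[0,n]\}.
$$
It is sufficient to prove that $U_n\cap\mathcal Y$ is residual in $\mathcal Y$. For $\ell\le n$, the functions $E_\ell$ and $D_\ell$ are the same for all $N\in\mathcal Y$. By Lemma 2, $\det E_\ell(0)$ vanishes for finitely many $\ell\in[0,n]$. We call these values exceptional.

*The nonexceptional horizons.* Fix a rational matrix $Y$ and an integer $j\ge1$. Consider the kernels $N\in\mathcal Y$ such that $\|\Delta(\sigma)-Y\|<1/j$ for some $\sigma\in(0,1/j)$. They form an open set. This set is dense, by the interpolation property, because a kernel with compact support has a bounded transform on $\Pi$.

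So, for $N$ in a residual set, every real matrix is a cluster value of $\Delta(\sigma)$ as $\sigma\to0^+$. By (14) the same is true of $\Delta_\ell(\sigma)$, for every nonexceptional $\ell$. Then $\det\Delta_\ell$ changes sign on $(0,\infty)$, and $\ell$ is unstable.

*An exceptional horizon.* By the Riemann–Lebesgue lemma there is $\theta>0$ such that $E_\ell(i\theta)$ is invertible. Let $N\in\mathcal Y$ have compact support. The interpolation property gives an arbitrarily small perturbation of $N$ for which $\Delta=-E_\ell^{-1}D_\ell$ at a point $\sigma+i\theta\in\Pi$. At this point $\Delta_\ell=0$. So $\ell$ is unstable on an open dense subset of $\mathcal Y$.

The intersection of these residual sets is contained in $U_n$. ∎

**Remark 4.** Statement 2 is not due to a lack of stabilizability. Let $B=C=I$, so that the rank conditions are automatic. The feedback $u=-(A+I)w-N*w$ gives $w=e^{-t}\xi$. If $\omega\in L^2$ and $y=0$, its cost on $(0,\infty)$ is finite. However, the kernels just found make (1) unstable when $u=0$. This is the reason for the next section.

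## 4. Stable systems: the threshold is $1/t$

We say that (1) is *stable with continuous frequency response* if $\hat N$ has a bounded continuous extension to $\overline\Pi$ and $\det\Delta\ne0$ on $\overline\Pi$.

**Theorem 5.** *The following properties hold.*

1. *Let (1) be stable with continuous frequency response, and let $N(t)=O(1/t)$. Then every sufficiently large horizon is stable.*
2. *Let $0<\varepsilon\le1/2$ and let $\omega$ be an envelope such that $t\omega(t)$ is unbounded. There is a real kernel $N\in C^\infty\cap L^2(0,\infty)$, with $|N|\le\omega$, such that:*

   *(a) $\hat N$ is continuous on $\overline\Pi$ and $|\hat N|\le\varepsilon$. So (3) is stable with continuous frequency response, and it is strictly passive: $\operatorname{Re}\Delta\ge1-\varepsilon$.*

   *(b) The system (3) has an unbounded set of unstable horizons. If $t\omega(t)\to\infty$, this set can be taken to be a half line.*

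   *(c) The horizons of this set remain unstable if any penalty $\gamma|w(t+\ell)|^2$, $\gamma\ge0$, or the constraint $w(t+\ell)=0$, is added to the problem on each window.*

### 4.1 The output beyond the horizon and its consequences

Here we assume only that $\hat N$ is bounded on $\Pi$ and that
$$
\|\Delta^{-1}(\lambda)\|\le c_0/|1+\lambda|,\qquad\lambda\in\Pi . \tag{15}
$$
This holds under the assumptions of statement 1. It holds with $c_0=2$ for (3) when $|\hat N|\le1/2$. The constants denoted by $c$ depend only on $c_0$, $B$ and $C$.

The transfer function $H=C\Delta^{-1}B$ is bounded on $\Pi$, and it is the transform of a function $h\in L^2$. We put
$$
v=-B^*GB,\qquad\zeta=h+h*v\quad\text{on }(0,\infty).
$$
So $\zeta$ is the output obtained from the initial value $B$ when the optimal control is switched off at time $\ell$. We have $\hat\zeta=H\alpha$, and $\zeta=CWB$ on $[0,\ell]$. We introduce
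$$
\psi=e^{\lambda\ell}(H\alpha-\beta),\qquad F=I+B^*(P_\ell+\hat K_\ell)\Delta^{-1}B .
$$
The function $\psi$ is the transform of $\zeta(\ell+\cdot)$, and $F$ is the return difference of the closed loop. Lemma 1 gives
$$
F=\alpha^\#+\beta^\#H,\qquad F\alpha=I+e^{-\lambda\ell}\beta^\#\psi . \tag{16}
$$

By (10), $\alpha$ and $\beta$ are contractions on the imaginary axis. They are transforms of measures supported in $[0,\ell]$. So the maximum principle gives
$$
\|\alpha(\lambda)\|,\ \|\beta(\lambda)\|\le\max\{1,|e^{-\lambda\ell}|\}\quad\text{on }\mathbb C . \tag{17}
$$
In particular $\|e^{-\lambda\ell}\beta^\#\|\le1$ on $\Pi$.

The functions $F$, $\psi$ and $\hat K_\ell$ are bounded for $\operatorname{Re}\lambda\ge1$, because $K_\ell$ is bounded and $\zeta\in L^2$. In the strip $0<\operatorname{Re}\lambda\le1$ they are bounded by (16), by the definition of $\psi$ and by (7) respectively. The boundary values then give
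$$
\|F\|,\ \|\psi\|\le1+\sup_\Pi\|H\|\qquad\text{on }\Pi . \tag{18}
$$

We measure the memory at the scale $\ell$ by the norm
$$
\rho(N,\ell)=\Big[\ell\int_0^\infty\min\{1,t/\ell\}^2\|N(t)\|^2dt\Big]^{1/2}.
$$
It satisfies
$$
\rho(N,\ell)\le\sqrt2\,\sup_t t\|N(t)\|,\qquad\rho(N,\ell)\le\sqrt\ell\,\|N\|_2 . \tag{19}
$$

**Lemma 6.** *Let $\ell\ge1$ and $\rho=\rho(N,\ell)<\infty$. Then*
$$
\|\zeta\|_{L^2(\ell,\infty)}\le\frac{c(1+\rho)}{\sqrt\ell},\qquad
\|\psi(\lambda)\|\le\frac{c(1+\rho)}{\sqrt{\ell\operatorname{Re}\lambda}} . \tag{20}
$$

*Proof.* We use the Hilbert–Schmidt norm in the $L^2$ spaces of matrices. Let $\Lambda$ be the convolution by $h$ on $L^2(0,\ell)$. On this interval (4) gives $\zeta=h+\Lambda v$ and $v=-\Lambda^*\zeta$.

For $0<\theta\le2/\ell$ we write $f_\theta=e^{-i\theta t}f$ and $\delta f=f_\theta-f$. We multiply the two equations by $e^{-i\theta t}$ and subtract the original ones:
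$$
\delta\zeta-h*\delta v=r_1,\qquad\delta v+\Lambda^*\delta\zeta=-r_2,
$$
where
$$
r_1=\delta h+\delta h*v_\theta,\qquad r_2(t)=\int_t^\ell(\delta h)^*(s-t)\zeta_\theta(s)\,ds .
$$
The first equation holds on $(0,\infty)$ and the second on $(0,\ell)$.

The Fourier transform of $r_1$ is $\widehat{\delta h}\;\alpha(\cdot+i\theta)$. The function $r_2$ is the restriction of a function whose Fourier transform is $(\widehat{\delta h})^*\beta(\cdot+i\theta)$. So both have norm at most $\|\delta h\|_2$, by (17).

On $(0,\ell)$ the operator which acts on $(\delta\zeta,\delta v)$ is the identity plus a skew-adjoint operator. Hence $\|\delta v\|_2\le\sqrt2\|\delta h\|_2$, and the first equation gives $\|\delta\zeta\|_{L^2(0,\infty)}\le c\|\delta h\|_2$.

We have
$$
\widehat{\delta h}(\lambda)=C\Delta^{-1}(\lambda+i\theta)\big[\widehat{\delta N}(\lambda)-i\theta I\big]\Delta^{-1}(\lambda)B .
$$
So (15) and Plancherel's theorem give
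$$
\|\delta h\|_2\le c(\theta+\|\delta N\|_2)\le c(1+\rho)/\sqrt\ell .
$$
For $t\ge\ell$, the mean of $|e^{-i\theta t}-1|^2$ over $\theta\in(0,2/\ell)$ is at least $1$. The first inequality in (20) follows by averaging $\|\delta\zeta\|_2^2$. The second follows from the first by the Schwarz inequality. ∎

*Proof of statement 1 of Theorem 5.* We claim that $\sup_\Pi\|\psi\|\to0$ as $\ell\to\infty$. Otherwise there are $\ell_j\to\infty$ and real $\theta_j$ such that $\|\psi(i\theta_j)\|$, computed for the horizon $\ell_j$, is bounded away from zero.

Let $\alpha_j(z)$, $\beta_j(z)$, $H_j(z)$ be the corresponding functions evaluated at $\lambda=i\theta_j+z/\ell_j$. By (17), along a subsequence $\alpha_j$ and $\beta_j$ converge locally uniformly on $\mathbb C$ to entire functions $\tilde\alpha$ and $\tilde\beta$. The function $H$ is continuous on $\overline\Pi$ and vanishes at infinity, hence it is uniformly continuous. So we may assume that $H_j$ converges to a constant matrix $\tilde H$, locally uniformly on $\overline\Pi$.

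The entire function
$$
e^z\big(\tilde H\tilde\alpha(z)-\tilde\beta(z)\big)
$$
is bounded for $\operatorname{Re}z\le0$ by (17) and for $\operatorname{Re}z>0$ by (18). So it is constant. It tends to zero as $z\to+\infty$, by (19) and (20). But it is not zero at $z=0$. This contradiction proves the claim.

The second equality in (16) now shows that $F^{-1}$ is bounded on $\Pi$ when $\ell$ is large. Then so is
$$
\Delta_\ell^{-1}=\Delta^{-1}-\Delta^{-1}BF^{-1}B^*(P_\ell+\hat K_\ell)\Delta^{-1}.\qquad∎
$$

## 5. The construction of the example

We prove statement 2 of Theorem 5. The system is (3), so that $H=1/\Delta$ and $\Delta_\ell=\Delta F$.

In the previous proof the rescaled transfer function became constant. Now we force it to converge to a nonconstant function, for which the limit of $F$ has a zero in $\Pi$. We proceed in four steps.

### Step 1: the limit problem

**Lemma 7.** *Let $0<\varepsilon_0\le1/2$. There are a number $\kappa\in(0,1)$, a real function $\phi$ and entire functions $\alpha_0$, $\beta_0$ with the following properties. We put $H_0=1/(1-\hat\phi)$.*

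1. *$\phi=0$ on $[0,1/2)$, $|\phi(t)|\le c_1e^{-\sigma t}$ for some $c_1,\sigma>0$, and $|\hat\phi|\le\varepsilon_0$ on $\Pi$.*
2. *$\alpha_0^\#\alpha_0+\beta_0^\#\beta_0=1$.*
3. *For every $\tau\in[1,1+\kappa]$ the functions*
$$
\alpha_0,\qquad e^{-\tau z}\beta_0^\#,\qquad F_0=\alpha_0^\#+\beta_0^\#H_0,\qquad\psi_0=e^{\tau z}(H_0\alpha_0-\beta_0)
$$
*are bounded on $\Pi$, and $\psi_0(x)\to0$ as $x\to+\infty$.*
4. *$F_0$ has a zero in $\Pi$.*

*Proof.* Let $q$ be real, smooth and compactly supported. We define the transfer matrix $S(s,t;z)$ by
$$
\partial_tS=S\,q(t)\begin{bmatrix}0&-e^{zt}\\e^{-zt}&0\end{bmatrix},\qquad S(s,s;z)=I .
$$
It has determinant $1$, it is unitary for imaginary $z$, and $S(s,t)S(t,r)=S(s,r)$. At $z=0$ it is the rotation by the angle $\int_s^tq$.

Iteration of the equation gives $S=\begin{bmatrix}a&-b^\#\\b&a^\#\end{bmatrix}$, where
$$
a=1+\sum_{j\ge1}(-1)^j\int q(t_1)\cdots q(t_{2j})\,e^{-z(t_2-t_1+\dots+t_{2j}-t_{2j-1})},
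$$
$$
b=\sum_{j\ge0}(-1)^j\int q(t_1)\cdots q(t_{2j+1})\,e^{-z(t_1-t_2+\dots+t_{2j+1})} .
$$
The integrals are over $s<t_1<t_2<\dots<t$. The integral of order $r$ is the transform of a function bounded by $\|q\|_\infty\|q\|_1^{r-1}/(r-1)!$. So $a-1$ and $b$ are transforms of real bounded functions, supported in $[0,t-s]$ and in $[s,t]$ respectively.

We choose $q$ so that the whole transfer matrix is close to $I$ while each of its two halves is a rotation by $\pm\pi$ at $z=0$. Let $q_0$ be odd, smooth, supported in $\{1<|t|<2\}$ and nonnegative for $t>0$, with $\int_0^\infty q_0=1$. For an integer $n$ and for $\mu\ge4$ we put
$$
q(t)=\frac\pi n\sum_{k=1}^n\mu^kq_0\big(\mu^k(t-1)\big),\qquad\kappa=\mu^{-n}.
$$
The terms have disjoint supports, contained in $[1/2,3/2]$. We have $q=0$ on $[1,1+\kappa]$ and $\int_1^2q=\pi$.

Let $Y^-(\theta)$ and $Y^+(\theta)$ be the transfer matrices of $\pi q_0/n$ across $[-2,0]$ and $[0,2]$, at $z=i\theta$. Then $S(0,2;i\theta)$ is unitarily similar to
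$$
Y_1^-\cdots Y_n^-\,Y_n^+\cdots Y_1^+,\qquad Y_k^\pm=Y^\pm(\theta/\mu^k).
$$
Since $Y^\pm$ are unitary, $\|Y^-UY^+-I\|\le\|U-I\|+\|Y^-Y^+-I\|$ for every $U$. Hence
$$
\|S(0,2;i\theta)-I\|\le\sum_{k=1}^ng(\theta/\mu^k),\qquad g=\|Y^-Y^+-I\| .
$$
The function $g$ is continuous and $g\le\|\pi q_0/n\|_1=2\pi/n$. It vanishes at $0$ because $q_0$ is odd, and at infinity by the Riemann–Lebesgue lemma.

We take $\mu$ so large that $g\le n^{-2}$ outside the set $\{\mu^{-1/2}<|\theta|<\mu^{1/2}\}$. This set contains at most one of the points $\theta/\mu^k$. So the sum is at most $(2\pi+1)/n$, and we fix $n$ so that this number is at most $\varepsilon_0/4$.

Let $(a,b)$, $(a_-,b_-)$ and $(a_+,b_+)$ be the first columns of $S(0,2)$, $S(0,1)$ and $S(1,2)$. By the maximum principle, $|a-1|\le\varepsilon_0/4$ and $|b|\le\varepsilon_0/4$ on $\overline\Pi$. We define
$$
\hat\phi=\frac{2b}{a+b},\qquad\alpha_0=\frac{a_--b_-}{\sqrt2},\qquad\beta_0=\frac{a_-+b_-}{\sqrt2}.
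$$
Then $|\hat\phi|\le\varepsilon_0$ and $H_0=(a+b)/(a-b)$. Property 2 is the equality $\det S(0,1)=1$.

The derivative of $a+b$ is bounded on vertical strips. So $a+b$ has no zero in some half plane $\operatorname{Re}z\ge-\sigma$, with $\sigma>0$. The Paley–Wiener theorem [16], [8, Ch. 2] states that if $f\in L^1(0,\infty)$ and $1+\hat f\ne0$ on $\overline\Pi$, then $(1+\hat f)^{-1}-1$ is the transform of an $L^1$ function. After a shift of $z$ it gives $1/(a+b)=1+\hat r$ with $e^{\sigma t}r\in L^1$. Since $b$ is the transform of a bounded function supported in $[1/2,3/2]$, property 1 follows.

The first column of the equality $S(0,1)^{-1}S(0,2)=S(1,2)$ reads
$$
a_-^\#a+b_-^\#b=a_+,\qquad a_-b-b_-a=b_+ .
$$
Therefore
$$
F_0=\frac{\sqrt2\,a_+}{a-b},\qquad\psi_0=\frac{\sqrt2\,e^{\tau z}b_+}{a-b}.
$$
The function $b_+$ is the transform of a bounded function supported in $[1+\kappa,2]$. The functions $\alpha_0$ and $\beta_0$ are transforms of measures on $[0,1]$. This proves property 3.

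Finally, $a_+$ is real on the real axis, $a_+(0)=\cos\pi=-1$ and $a_+(+\infty)=1$. This proves property 4. ∎

### Step 2: the terminal conditions

We treat all the cases of statement 2(c) together. We let $\gamma\in[0,\infty]$, where $\gamma=\infty$ stands for the terminal constraint.

**Lemma 8.** *Consider (3) with $|\hat N|\le1/2$ on $\Pi$ and $\ell\ge1$. The characteristic function of the closed loop with terminal weight $\gamma$ is $\Delta\,(F+\nu\psi)$, where $F$ and $\psi$ are those of the case $\gamma=0$ and $\nu$ is a real number. There is an absolute constant $c$ such that*
$$
\nu^2\le c\,\big(1+\rho(N,\ell)\big)/\sqrt\ell .
$$

*Proof.* The final condition in (4) becomes $p(\ell)=\gamma x(\ell)$, or $x(\ell)=0$ if $\gamma=\infty$. The boundary terms at $\ell$ still cancel in the derivation of (6). So (7) and (8) hold with the new solution $(W^\gamma,G^\gamma)$.

In the present scalar case, the pair $(-G(\ell-t),W(\ell-t))$ solves the same differential equations as $(W,G)$, and its first component vanishes at $t=0$. Hence
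$$
W^\gamma=W-\nu G(\ell-\cdot),\qquad G^\gamma=G+\nu W(\ell-\cdot),\qquad\nu=\frac{W(\ell)}{P_\ell+1/\gamma},
$$
with $\nu=0$ if $\gamma=0$. The gains $P_\ell$ and $K_\ell(s)$ change respectively by $\nu$ times
$$
W(\ell)\qquad\text{and}\qquad\int_0^\ell N(\ell+s-r)W(r)\,dr .
$$
These are the initial value and the forcing term in the equation of $\zeta(\ell+\cdot)$. So $F$ changes by $\nu\psi$.

We estimate $\nu$. By (11), $P_\ell=\|W\|_2^2+\|G\|_2^2$. Moreover $\zeta'=-\zeta+N*\zeta-G$, and the convolution by $N$ has norm at most $1/2$ on every space $L^2(0,t)$. Thus
$$
1=W(0)^2\le c\|W\|^2_{H^1(0,1)}\le cP_\ell .
$$
We have also $\|\zeta\|_2\le\|h\|_2\le c$ by (17), and $\|G\|_2=\|\Lambda^*\zeta\|_2\le c$. So $\|\zeta'\|_2\le c$, and Lemma 6 gives
$$
W(\ell)^2\le2\|\zeta\|_{L^2(\ell,\infty)}\|\zeta'\|_2\le c\,(1+\rho(N,\ell))/\sqrt\ell .\qquad∎
$$

### Step 3: a local criterion for instability

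**Lemma 9.** *Let $\phi$ and $\kappa$ be given by Lemma 7, and let $M>0$. There is $\eta>0$ with the following property. Let $|\hat N|\le1/2$ on $\Pi$, and let*
$$
\max_{1\le x\le2}\big|\hat N(i\theta+x/L)-\hat\phi(x)\big|\le\eta\qquad\text{for some }L\ge1/\eta\text{ and some }\theta\in[-\eta,\eta].
$$
*Then every $\ell\in[L,(1+\kappa)L]$ such that $\rho(N,\ell)\le M$ is unstable for (3), for every $\gamma\in[0,\infty]$.*

It will be essential that $\kappa$ does not depend on $M$.

*Proof.* Otherwise there is a sequence of counterexamples $(N_j,L_j,\theta_j,\ell_j,\gamma_j)$ with $\eta_j\to0$. We evaluate the functions of Sect. 4.1 at $\lambda=i\theta_j+z/L_j$. This substitution commutes with the operation $\#$.

We pass to a subsequence. We may assume that $\ell_j/L_j\to\tau\in[1,1+\kappa]$. By (17) we may assume that the rescaled $\alpha$ and $\beta$ converge locally uniformly to entire functions $\tilde\alpha$ and $\tilde\beta$. By Vitali's theorem, the rescaled $\hat N_j$ converge to $\hat\phi$ locally uniformly on $\Pi$. So the rescaled transfer functions converge to $H_0$.

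By (17) and (18), the functions
$$
\tilde\alpha,\qquad e^{-\tau z}\tilde\beta^\#,\qquad\tilde F=\tilde\alpha^\#+\tilde\beta^\#H_0,\qquad\tilde\psi=e^{\tau z}(H_0\tilde\alpha-\tilde\beta)
$$
are bounded on $\Pi$. By (20), $\tilde\psi(x)\to0$ as $x\to+\infty$. By (16), $\tilde F\tilde\alpha=1+e^{-\tau z}\tilde\beta^\#\tilde\psi$. So $\tilde F$ is not identically zero.

We compare with Lemma 7 by means of the entire function
$$
V=e^{\tau z}(\tilde\alpha\beta_0-\tilde\beta\alpha_0).
$$
On $\Pi$ we have
$$
V=\alpha_0\tilde\psi-\tilde\alpha\psi_0,\qquad V^\#=e^{-\tau z}\beta_0^\#\,\tilde F-e^{-\tau z}\tilde\beta^\#F_0 .
$$
Both are bounded on $\Pi$, so $V$ is bounded on $\mathbb C$. Since $V(+\infty)=0$, we have $V=0$.

Let $Q=\alpha_0^\#\tilde\alpha+\beta_0^\#\tilde\beta$, an entire function. The equality $V=0$ and property 2 of Lemma 7 give $\tilde\alpha=Q\alpha_0$ and $\tilde\beta=Q\beta_0$. So $\tilde F=Q^\#F_0$ has a zero in $\Pi$.

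By Lemma 8, $\nu_j\to0$. So the rescaled functions $F+\nu_j\psi$ converge to $\tilde F$ locally uniformly on $\Pi$. By Hurwitz's theorem they have a zero in $\Pi$ for large $j$. This is a contradiction. ∎

### Step 4: the kernel

Each rescaled copy of $\phi$ makes one interval of horizons unstable. We add copies whose intervals are adjacent. We place them at different frequencies, so that their transforms do not accumulate.

**The profiles.** For $k\ge1$ let $\phi_k$ and $\kappa_k$ be given by Lemma 7 with $\varepsilon_0=\varepsilon/(4k)$. Let $b_k(t)$ be the decaying exponential which bounds $|\phi_k|$. We put
$$
\Gamma_k=2\sup_{x>0}\sum_{r\in\mathbb Z}x(1+\kappa_k)^r\,b_k\big(x(1+\kappa_k)^r\big),\qquad
M_k=2+\sqrt2\,(\Gamma_1+\dots+\Gamma_{k+1}).
$$
The number $\Gamma_k$ is finite, since the series converges locally uniformly and its sum is periodic in $\log x$.

Let $\eta_k\le\varepsilon/(4k)$ be given by Lemma 9 for $\phi_k$, $\kappa_k$ and $M_k$. We choose a real $\varphi_k\in C_c^\infty(1/2,\infty)$ such that
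$$
|\varphi_k|\le b_k,\qquad\|\varphi_k-\phi_k\|_1\le\eta_k/2 .
$$
Then $|\hat\varphi_k|\le\varepsilon/(2k)$ on $\overline\Pi$.

**The blocks.** We select inductively integers $30\le j_1<j_2<\cdots$. *Each requirement below holds when $j_k$ is sufficiently large, given $j_1,\dots,j_{k-1}$.*

The indices $j_k\le j<j_{k+1}$ form the stage $k$. We put $L_{j_1}=j_1^6$ and, for $j$ in the stage $k$,
$$
L_{j+1}=(1+\kappa_k)L_j,\qquad n_j(t)=\frac2{L_j}\,\varphi_k(t/L_j)\cos(t/j).
$$
We require
$$
j_k\ge\|\varphi_k'\|_1+\|t\varphi_k\|_1,\qquad(1+1/j_k)^6\le1+\kappa_k .
$$
By induction, $j^6\le L_j\le2^j$. We put $T_k=L_{j_k}$ and $T_0=1$.

We fix $n_0\in C_c^\infty(0,1)$ with $0\le n_0\le2$ and $\int n_0=1$. For a set $\mathcal J$ of indices $j\ge j_1$, to be chosen at the end, we define
$$
N=\sum_{j\in\mathcal J}n_j-c_{\mathcal J}\,n_0,\qquad c_{\mathcal J}=\sum_{j\in\mathcal J}\hat n_j(0).
$$
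The first sum is locally finite, so $N$ is smooth. The second converges, as we see below. The next estimates hold for every $\mathcal J$.

**The estimate of $\rho$.** The sum of $|n_j|$ over the stage $k$ vanishes for $t\le T_k/2$, and it is at most $\Gamma_k/t$. So its $L^2$ norm and its supremum are at most $\Gamma_k\sqrt{2/T_k}$. We require
$$
\Gamma_k\sqrt{2T_{k-1}/T_k}\le2^{-k}.
$$
Then $\sum|n_j|$ is bounded and square integrable.

Let $1\le\ell\le T_{k+1}$. We use the first inequality in (19) for the stages up to $k+1$, and the second for the later ones. The later stages contribute at most $1$. The term $c_{\mathcal J}n_0$ also contributes at most $1$, since we shall have $|c_{\mathcal J}|\le1/2$. Hence
$$
\rho(N,\ell)\le M_k,\qquad1\le\ell\le T_{k+1}. \tag{21}
$$

**The estimate of $\hat N$.** For $j$ in the stage $k$,
$$
\hat n_j(\lambda)=\hat\varphi_k\big(L_j(\lambda-i/j)\big)+\hat\varphi_k\big(L_j(\lambda+i/j)\big).
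$$
We attach to these two terms the discs $|\lambda\mp i/j|<1/(4j^2)$. All these discs are disjoint and do not contain $0$.

On $\overline\Pi$ each term is at most $\varepsilon/(2k)$. Outside its own disc it is at most $4j^{-3}$, because $|\hat\varphi_k(z)|\le j/|z|$. So the stages from $k$ on contribute at most
$$
\frac{\varepsilon}{2k}+8\sum_{j\ge j_k}j^{-3}
$$
at every point of $\overline\Pi$. It follows that $\sum\hat n_j$ converges uniformly and that $\hat N$ is continuous on $\overline\Pi$. We have also $|c_{\mathcal J}|\le8\sum_{j\ge j_1}j^{-3}$.

We require
$$
16\sum_{j\ge j_1}j^{-3}\le\min\{\varepsilon/2,\ \omega(1)\}.
$$
Then $|\hat N|\le\varepsilon$, $|c_{\mathcal J}|\le1/2$ and $|c_{\mathcal J}n_0|\le\omega$. This proves (a).

**The unstable horizons.** Let $j\in\mathcal J$ belong to the stage $k$, and let $\lambda=i/j+x/L_j$ with $1\le x\le2$. This point lies in the disc centered at $i/j$, and $|\lambda|\le2/j$. We have
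$$
\hat N(\lambda)-\hat\varphi_k(x)=\hat\varphi_k\big(L_j(\lambda+i/j)\big)-\hat n_j(0)
+c_{\mathcal J}\big(1-\hat n_0(\lambda)\big)+\sum_{r\in\mathcal J,\ r\ne j}\big(\hat n_r(\lambda)-\hat n_r(0)\big).
$$
Since $\int t|n_r|\,dt\le2r2^r$, the modulus of the right side is at most
$$
\delta_j=\frac{12}{j^3}+\frac2j+\sum_{r\ge1}\min\Big\{\frac{16}{r^3},\ \frac{4r2^r}{j}\Big\}.
$$
This sequence does not depend on any of our choices, and it tends to zero by dominated convergence.

We require $\delta_j\le\eta_k/2$ for all $j\ge j_k$. Then
$$
|\hat N(\lambda)-\hat\phi_k(x)|\le\eta_k,\qquad1/j\le\eta_k,\qquad L_j\ge1/\eta_k .
$$
By (21) and Lemma 9, *every $\ell\in[L_j,L_{j+1}]$ with $j\in\mathcal J$ is unstable, for every $\gamma\in[0,\infty]$.*

**The envelope.** The support of $n_0$ is disjoint from those of the other blocks. So it remains to choose $\mathcal J$ in such a way that $\sum_{j\in\mathcal J}|n_j|\le\omega$.

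Let $t\omega(t)\to\infty$. We require $t\omega(t)\ge2^k\Gamma_k$ for $t\ge T_k/2$, and we take $\mathcal J=\{j\ge j_1\}$. The stage $k$ is bounded by $2^{-k}\omega$. So $|N|\le\omega$, and every $\ell\ge T_1$ is unstable.

Let $t\omega(t)$ be only unbounded. We take $R_k$ such that $\varphi_k$ is supported in $[0,R_k]$. A block of the stage $k$ satisfies $|n_j|\le2^{-k}\omega$ as soon as
$$
L_j\,\omega(R_kL_j)\ge2^{k+1}\|\varphi_k\|_\infty .
$$
The progression $T_k(1+\kappa_k)^r$, $r\ge0$, contains a term with this property. In fact, for every large $t$ it has a term $L$ with $t/2\le R_kL\le t$, and then $L\,\omega(R_kL)\ge t\omega(t)/(2R_k)$.

We take $j_{k+1}$ so large that the index of such a term belongs to the stage $k$. We let $\mathcal J$ consist of one such index for each $k$. Then $|N|\le\omega$, and the unstable horizons form an unbounded set.

This proves (b) and (c), and completes the proof of Theorem 5. ∎

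**Remark 10.** We add three observations.

1. *The infinite horizon limit of the example is stable.* Let $\Lambda_\ell$ be the compression to $L^2(0,\ell)$ of the convolution by $h$. We have $G_\ell=(I+\Lambda_\ell^*\Lambda_\ell)^{-1}\Lambda_\ell^*h$. The operators $\Lambda_\ell$ and $\Lambda_\ell^*$ converge strongly, and the inverses are contractions. So $G_\ell$ and $\zeta$ converge in $L^2(0,\infty)$. It follows that $P_\ell$ converges, that $K_\ell$ converges in $L^2$ (because $\hat N$ is bounded) and that $\psi\to0$ pointwise on $\Pi$. Passing to the limit in (16) we find $F_\infty\alpha_\infty=1$, so that $|F_\infty|\ge1$ on $\Pi$.

2. *The instability is excited by the reference signal too.* Let $\gamma=0$, $\xi=0$, and let $y$ have compact support in $(\ell,\infty)$. Then (7) gives $\hat w=\beta^\#\hat y/\Delta_\ell$. By (10) and (16), $\beta^\#$ does not vanish at a zero $\lambda_0$ of $F$. So the pole at $\lambda_0$ is present whenever $\hat y(\lambda_0)\ne0$.

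3. *Continuity of $\hat N$ cannot be omitted from statement 1.* We carry out the construction with a single infinite stage, that is, with $j_2=\infty$ and $\mathcal J=\{j\ge j_1\}$. We obtain $N(t)=O(1/t)$ and $|\hat N|\le\varepsilon$ on $\Pi$, and all large horizons are unstable.

## 6. Conclusion

We determined the nonincreasing bounds on the memory kernel under which the finite horizon synthesis of [18], applied at every instant on a long moving window, gives a stable closed loop. For stabilizable and detectable systems they are the integrable bounds. For stable systems with continuous frequency response they are the bounds which are $O(1/t)$. Beyond the second threshold, the window can destabilize a strictly passive system whose transfer function is arbitrarily close to $1/(1+\lambda)$.

The negative results concern the receding horizon law. They do not exclude other controllers with finite preview, such as those which penalize the whole memory at the end of the window.
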